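\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sp}{Sp}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Operator Convexity and the Concentration of Matrix Functions\\ in Convex Concentration Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real symmetric $n\times n$ random matrix with $\|X\|\le1$ whose convex $1$-Lipschitz observations concentrate at scale $\sigma$. No independence is assumed. For every continuous function $f$ and all $C_0/\sqrt n\le\sigma\le1$, we determine up to universal constants the largest possible fluctuation of an entry of $f(X)$. It is the $K$-functional that measures how well $f$ is approximated by differences of operator convex functions. In particular, $f$ preserves the Gaussian rate $1/\sqrt n$ if and only if it is a difference of two Lipschitz operator convex functions, and the worst rate for the entries of $|X|$ is $1/\log n$. We also characterize the functions of several matrices that preserve the Gaussian rate inside the unit ball.
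\end{abstract}

\section*{Introduction}

A symmetric Gaussian matrix $X$ of size $n$, normalized to have a bounded spectrum, has all its $1$-Lipschitz observations concentrated at scale $1/\sqrt n$. A Lipschitz function $f:\R\to\R$ acts on symmetric matrices as a Lipschitz map for the Frobenius norm. Therefore, for any deterministic $A$:
\begin{align}\label{eq:gauss}
\tr(Af(X))-\E[\tr(Af(X))]\quad\text{is at most of order}\quad \|A\|_F/\sqrt n .
\end{align}
The choice $A=vu^T$ controls the bilinear forms $u^Tf(X)v$, through which one studies eigenvectors.

Talagrand's theorem \cite{Tal95} provides a much larger class of matrices, for which only the \emph{convex} Lipschitz observations are known to concentrate. Part of \eqref{eq:gauss} survives in this class. Guionnet and Zeitouni \cite{GZ00} treated $\tr f(X)$ for convex $f$, Meckes and Szarek \cite{MS12} treated traces of polynomials, and Adamczak \cite{Ada15} treated quadratic forms. Continuing \cite{LC18}, Louart \cite{Lou22} expanded the resolvent $Q^z$ of a sample covariance matrix in a series and showed that $\tr(AQ^z)$ fluctuates at scale $O(\|A\|)$ away from the spectrum. This matches \eqref{eq:gauss} when $\|A\|_F$ is of order $\sqrt n\|A\|$, but for $A=vu^T$ it is the trivial bound. Good estimates on bilinear forms are known when some independence is added: see \cite{BvH24} for sums of independent matrices, and \cite{Lou21,MM26} for independent columns.

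We ask here \emph{for which functions $f$ convex concentration alone implies \eqref{eq:gauss}, and what the true rate is for the other functions}. To our knowledge this question has not been considered before.

Let $\cB_n$ be the set of real symmetric $n\times n$ matrices of spectral norm at most $1$. We measure the fluctuation of a real random variable $Z$ by its centered subgaussian norm:
\begin{align*}
\dev(Z)=\inf\left\{t>0:\ \E\big[e^{(Z-\E Z)^2/t^2}\big]\le 2\right\}.
\end{align*}
A random matrix $X$ is \emph{$\sigma$-convexly concentrated} if $\dev(\phi(X))\le\sigma$ for every convex $\phi$ that is $1$-Lipschitz for the Frobenius norm. The quantity under study is
\begin{align*}
\Delta_n(f,\sigma)=\sup\left\{\dev\big(u^Tf(X)v\big):\ X\in\cB_n\ \text{is $\sigma$-convexly concentrated},\ \|u\|=\|v\|=1\right\}.
\end{align*}
Recall that $g:[-1,1]\to\R$ is \emph{operator convex} if $M\mapsto g(M)$ is convex for the semidefinite order on Hermitian contractions of every size. We denote by $\cD$ the space of differences $g=g_+-g_-$ of Lipschitz operator convex functions, and by $\|g\|_\cD$ the infimum of $\Lip(g_+)+\Lip(g_-)$ over these decompositions. The associated $K$-functional, in the sense of Peetre, is
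\begin{align*}
K(f,\sigma)=\inf_{g\in\cD}\big(\|f-g\|_\infty+\sigma\|g\|_\cD\big).
\end{align*}
It is easy to see that $K$ bounds $\Delta_n$ up to a constant. Our main contribution is the converse.

\begin{theorem}[Fluctuations of a matrix function]\label{the:main}
There exist universal constants $C_0,c_0>0$ such that, for any continuous $f:[-1,1]\to\R$, any $n$ and any $\sigma$ with $C_0/\sqrt n\le\sigma\le1$:
\begin{align*}
c_0\,K(f,\sigma)\ \le\ \Delta_n(f,\sigma)\ \le\ 3\,K(f,\sigma).
\end{align*}
The upper bound holds for all $\sigma>0$. The lower bound is achieved by the entry $f(X)_{11}$ of a matrix $X$ with deterministic spectrum.
\end{theorem}

Let us call \emph{admissible} a sequence of random matrices $X_n\in\cB_n$ that are $O(1/\sqrt n)$-convexly concentrated.

\begin{theorem}[Functions preserving the Gaussian rate]\label{the:char}
For a continuous $f:[-1,1]\to\R$, the following are equivalent:
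\begin{itemize}
\item[(i)] for any admissible sequence, $\dev(f(X_n)_{11})=O(1/\sqrt n)$;
\item[(ii)] for any admissible sequence, $\sup_{\|A\|_F\le1}\dev(\tr(Af(X_n)))=O(1/\sqrt n)$;
\item[(iii)] $f$ is a difference of two Lipschitz operator convex functions;
\item[(iv)] there exist $a,b\in\R$ and a signed measure $\nu$ on $(-1,1)$ such that
\begin{align*}
f(x)=a+bx+\int\frac{x^2}{1-tx}\,d\nu(t)\qquad\text{and}\qquad\int\frac{d|\nu|(t)}{(1-|t|)^2}<\infty .
\end{align*}
\end{itemize}
\end{theorem}

Up to affine terms, the only functions that always satisfy \eqref{eq:gauss} are thus the superpositions of $x^2$ and of resolvents taken at \emph{real} points. Smoothness is not enough: $x^3$ and $e^x$ are excluded.

For the other functions, Theorem~\ref{the:main} reduces the problem to one of approximation on an interval. With $\sigma=C_0/\sqrt n$ we obtain the following rates.
\begin{itemize}
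\item For any Lipschitz $f$, the entries of $f(X)$ fluctuate at scale $O(1/\log n)$. This is attained for $f(x)=|x|$, although $\frac1n\tr|X|$ always fluctuates at scale $O(1/n)$.
\item A bound $\Delta_n=O(n^{-a})$ with $a>0$ forces $f$ to be real analytic on $(-1,1)$.
\item For fixed $z$ with $\Im z>0$, the worst rate for the entries of $(zI_n-X)^{-1}$ is $n^{-\theta(z)/2\pi}$, where $\theta(z)=\arg\frac{1+z}{1-z}\in(0,\pi)$.
\end{itemize}
These are worst cases over the whole class.\footnote{Our lower bounds say nothing about subclasses defined by independence, nor about $\sigma<C_0/\sqrt n$.} The equivalence of (i) and (iii) also has a version for continuous, locally bounded functions of several matrices in the open unit ball (Theorem~\ref{the:several}).

The matrices that give the lower bound are even mixtures of two orbits of the orthogonal matrices fixing $e_1$. Each orbit is concentrated, so the task is to show that convex functions cannot tell the two apart. Operator convexity enters because it describes the effect of compressions, as has been known since Davis \cite{Dav57}. Davidson and Kennedy \cite{DK19} proved in great generality that the order defined by noncommutative convex functions coincides with a dilation order. To reach the scale $1/\sqrt n$ we need a finite-dimensional version of this fact in which the codimension of the compression is bounded, and we prove it directly.

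We begin with the properties of $\cD$ and the upper bound (\textbf{Section 1}). We then give a criterion for the convex concentration of a mixture of orbits (\textbf{Section 2}) and compare orbits by means of compressions (\textbf{Section 3}). The two theorems and the explicit rates follow (\textbf{Section 4}). The last part deals with several matrices (\textbf{Section 5}).

\section{Definitions and upper bound}

We write $\cS_n$ for the real symmetric matrices of size $n$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The spectrum $\Sp(M)$ is counted with multiplicities. We write $\mu(f)=\int f\,d\mu$, and $\omega_f$ is the modulus of continuity of $f$. Tuples $M\in\cS_n^k$ carry the norm $\|M\|_F^2=\sum_i\|M_i\|_F^2$, and their convex concentration is defined as for one matrix.

The functional $\dev$ is a seminorm and $\dev(Z)\le3\|Z\|_\infty$. If $Z$ takes two equally likely values at distance $h$, then
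\begin{align}\label{eq:coin}
h/2\le\dev(Z)=\frac{h}{2\sqrt{\log2}}\le h .
\end{align}

\begin{remark}
In the notation of \cite{Lou22}, admissible sequences are those with $\|X\|\le1$ and $X\propto_c\mathcal E_2(1/\sqrt n)$, and item (ii) of Theorem~\ref{the:char} reads $f(X)\in\mathcal E_2(1/\sqrt n)$ for the Frobenius norm. The definition of $\propto_c$ allows quasi-convex observations $\phi$, which only changes the constants. Indeed, the distance to $\{\phi\le a\}$ is convex and $1$-Lipschitz, so that $\min(\mathbb P(\phi(X)\le a),\mathbb P(\phi(X)\ge a+t))\le2e^{-t^2/4\sigma^2}$. One then takes $a$ or $a+t$ equal to a median.
\end{remark}

For $|t|\le1$ we set
\begin{align*}
g_t(x)=\frac{x^2}{1-tx},\qquad\text{so that}\qquad g_t'(x)=\frac{x(2-tx)}{(1-tx)^2}.
\end{align*}
The square is operator convex, and so is the inverse on positive matrices. Hence $g_t$ is operator convex on $[-1,1]$ when $|t|<1$, and it satisfies
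\begin{align}\label{eq:gt}
\|g_t\|_\infty\le\frac1{1-|t|},\qquad\Lip(g_t)\le\frac{2}{(1-|t|)^2}.
\end{align}

\begin{lemma}\label{lem:kraus}
Any Lipschitz operator convex function $g$ on $[-1,1]$ can be written $g(x)=g(0)+g'(0)x+\int g_t(x)\,d\nu(t)$, where $\nu\ge0$ is a measure on $(-1,1)$ with $\int(1-|t|)^{-2}d\nu\le2\Lip(g)$.
\end{lemma}
\begin{proof}
The representation for $|x|<1$, with a finite measure $\nu\ge0$ on $[-1,1]$, is the classical theorem of Kraus, Bendat and Sherman \cite[Section V.4]{Bha97}. For $0<x<1$:
\begin{align*}
2\Lip(g)\ge g'(x)-g'(-x)\ge\int\frac{x\,d\nu(t)}{(1-|t|x)^2}.
\end{align*}
We let $x\to1$. The representation then extends to $x=\pm1$ by continuity.
\end{proof}

The upper bound relies on the usual device of writing an observation as a difference of convex ones, as in \cite{MS12,Ada15,Lou22}.

\begin{proposition}\label{pro:upper}
If $X\in\cB_n$ is $\sigma$-convexly concentrated, then for any $g\in\cD$ and any real matrix $A$:
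\begin{align*}
\dev(\tr(Ag(X)))\le2\sigma\|g\|_\cD\|A\|_F .
\end{align*}
Consequently $\Delta_n(f,\sigma)\le3K(f,\sigma)$.
\end{proposition}
\begin{proof}
Suppose first that $g$ is operator convex and $A$ is positive semidefinite. Then $\phi(M)=\tr(Ag(M))$ is convex on $\cB_n$. If $(x_i,v_i)$ and $(y_j,w_j)$ are the eigenpairs of $M$ and $N$, we have
\begin{align*}
\|g(M)-g(N)\|_F^2=\sum_{i,j}(g(x_i)-g(y_j))^2(v_i^Tw_j)^2\le\Lip(g)^2\|M-N\|_F^2 .
\end{align*}
So $\phi$ is $L$-Lipschitz with $L=\Lip(g)\|A\|_F$. The formula $\inf_{N\in\cB_n}(\phi(N)+L\|M-N\|_F)$ extends it to a convex $L$-Lipschitz function on $\cS_n$, whence $\dev(\phi(X))\le L\sigma$.

In general, we replace $A$ by its symmetric part, split the latter into its positive and negative parts, and write $g=g_+-g_-$. The last claim follows from $f=(f-g)+g$ with $A=vu^T$.
\end{proof}

\section{Convex concentration of mixtures of orbits}

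We work here with $k$-tuples, on which conjugations and direct sums act componentwise. Only the case $k=1$ is needed before Section~\ref{sec:several}. We assume $n\ge4$.

\begin{definition}
Given $M\in\cS_n^k$ and a unit vector $u$, we set $X_{M,u}=O^TMO$, where $O$ is uniform among the orthogonal matrices such that $Oe_1=u$. To a convex $1$-Lipschitz function $\phi:\cS_n^k\to\R$ we associate
\begin{align*}
\Phi(M,u)=\E[\phi(X_{M,u})].
\end{align*}
Given an orthogonal projector $P$, the \emph{pinching} of $M$ is $M^P=PMP+(I-P)M(I-P)$.
\end{definition}

All our estimates on $\Phi$ will be uniform in $\phi$.

\begin{lemma}\label{lem:Phi}
The function $\Phi$ has the following properties:
\begin{itemize}
\item[(a)] $M\mapsto\Phi(M,u)$ is convex and $1$-Lipschitz;
\item[(b)] $\Phi(UMU^T,Uu)=\Phi(M,u)$ for any orthogonal $U$;
\item[(c)] $\Phi(M^P,u)\le\Phi(M,u)$ if $Pu=u$;
\item[(d)] $|\Phi(M,u)-\Phi(M,v)|\le3\sqrt k\,\|u-v\|$ if $M\in\cB_n^k$.
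\end{itemize}
\end{lemma}
\begin{proof}
Items (a) and (b) follow from the definition. For (c), the orthogonal matrix $U=2P-I$ fixes $u$ and $M^P=\frac12(M+UMU^T)$. For (d), the plane rotation $U$ sending $u$ to $v$ satisfies $\|U-I\|_F=\sqrt2\|u-v\|$, and $\|UMU^T-M\|_F\le2\sqrt k\|U-I\|_F$.
\end{proof}

\begin{proposition}\label{pro:mixture}
There exists a universal constant $C_1$ with the following property. Let $M\in\cB_n^k$, and let $u_+,u_-$ be unit vectors orthogonal to some common eigenvector of $M_1,\dots,M_k$. Assume that $|\Phi(M,u_+)-\Phi(M,u_-)|\le\eta$ for all $\phi$. Then the random tuple $X$, equal to $X_{M,u_+}$ or $X_{M,u_-}$ according to an independent fair coin, is $(C_1\sqrt{k/n}+\eta)$-convexly concentrated.
\end{proposition}
\begin{proof}
We use the theorem of Gromov and Milman \cite{GM83} (see also \cite[Chapter 5]{Mec19}): if $W$ is uniform on $SO(m)$, $m\ge3$, and $h$ is $L$-Lipschitz for the Frobenius norm, then $\dev(h(W))\le CL/\sqrt m$.

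Condition on the coin and write $O=O_0(1\oplus W)$, with $O_0$ fixed and $W$ uniform on $O(n-1)$. Multiplying $O$ on the left by the reflection along the common eigenvector changes the sign of $\det O$, but changes neither $Oe_1$ nor $O^TMO$. We can therefore take $W$ uniform on $SO(n-1)$. Since $W\mapsto\phi(O^TMO)$ is $2\sqrt k$-Lipschitz, we get
\begin{align*}
\dev\big(\phi(X)-\E[\phi(X)\,|\,\text{coin}]\big)\le C_1\sqrt{k/n}.
\end{align*}
By \eqref{eq:coin}, the conditional expectation contributes at most $\eta$.
\end{proof}

\section{Comparison of orbits through compression}

The \emph{spectral measure} of a pair $(M,u)$ is the measure $\rho$ defined by $\rho(f)=u^Tf(M)u$. Note that $f(X_{M,u})_{11}=\rho(f)$ is deterministic.

A pinching that fixes $u$ preserves the mean of $\rho$ and decreases every $\rho(g_t)$. The next proposition is a converse in which only two dimensions are cut off, whatever the number of atoms. Its proof sorts the sign changes of a rational function, in the spirit of the factorization of generalized Nevanlinna functions \cite{DLLS00} and of Ameur's work on Hilbert couples \cite{Ame03}.

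\begin{proposition}\label{pro:realization}
Let $\rho,\rho'$ be probability measures supported in a set of $d$ points of $[-1,1]$. Assume that they have the same mean and that $\rho(g_t)>\rho'(g_t)$ for all $t\in(-1,1)$. Then there exist $m\le3d$, a matrix $H\in\cB_m$, a unit vector $u$ and an orthogonal projector $P$ of rank $m-2$ with $Pu=u$, such that $(H,u)$ and $(H^P,u)$ have spectral measures $\rho$ and $\rho'$ respectively.
\end{proposition}
\begin{proof}
Let $\mu=\rho-\rho'$, with Jordan decomposition $\mu_+-\mu_-$, and let $D(z)=\int\frac{d\mu(x)}{z-x}$. With $t=1/z$ we have $\frac1{z-x}=t+t^2x+t^3g_t(x)$, so that
\begin{align*}
D(z)=z^{-3}\mu(g_{1/z})\qquad\text{for real $z$ with } |z|>1 .
\end{align*}
The rational function $D$ is thus negative on $(-\infty,-1)$, positive on $(1,\infty)$, and $O(z^{-3})$ at infinity.

The sign of $D$ changes at its poles, which are simple, and at its real zeros of odd order. These points lie in $[-1,1]$ and can be listed as
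\begin{align*}
a_1<b_1<a_2<\dots<b_{r-1}<a_r ,
\end{align*}
where $D$ passes from negative to positive at each $a_j$, and back at each $b_j$. There are at most $d$ poles and fewer than $d$ zeros, so $r\le d$. The atoms of $\mu_+$ are among the $a_j$, and those of $\mu_-$ are among the $b_j$. By interlacing:
\begin{align*}
s(z)\equiv\frac{\prod_{j<r}(z-b_j)}{\prod_{j\le r}(z-a_j)}=\sum_{j=1}^r\frac{w_j^2}{z-a_j},\qquad\text{with } w_j>0\ \text{ and }\ \sum_jw_j^2=1 .
\end{align*}

The product $Ds$ never changes sign, hence it is nonnegative on $\R$. Its only poles are the atoms of $\mu_+$, they are double, and $Ds=O(z^{-4})$ at infinity. Let $q(z)=\prod_{a\in\supp\mu_+}(z-a)$. Then $Dsq^2$ is a polynomial that is nonnegative on $\R$. It is therefore equal on $\R$ to $|p|^2$, for a complex polynomial $p$ with $\deg p\le\deg q-2$. We define $v\in\mathbb C^r$ by the partial fraction expansion
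\begin{align*}
\frac{p(z)}{q(z)}=\sum_{j=1}^r\frac{w_jv_j}{z-a_j}.
\end{align*}
The bound on $\deg p$ gives $w^*v=0$. Comparing the coefficients of $(z-a_j)^{-2}$ in $Ds=|p/q|^2$ gives $|v_j|^2=\mu_+(\{a_j\})$.

Let $A=\diag(a_1,\dots,a_r)$, so that $(A,v)$ has spectral measure $\mu_+$. Let $A'$ be the compression of $A$ to the complex hyperplane $w^\perp$, which contains $v$. For real $z>1$ and $Q=(z-A)^{-1}$, the Schur complement formula gives
\begin{align*}
v^*(z-A')^{-1}v=v^*Qv-\frac{|w^*Qv|^2}{w^*Qw}
=\int\frac{d\mu_+(x)}{z-x}-\frac{D(z)s(z)}{s(z)}=\int\frac{d\mu_-(x)}{z-x}.
\end{align*}
Hence $(A',v)$ has spectral measure $\mu_-$.

We now regard $\mathbb C^r$ as $\R^{2r}$. This preserves spectral measures, and $w^\perp$ becomes a subspace of codimension $2$. Finally we add a diagonal block of size at most $d$, on which $P$ is the identity, to carry the common part $\rho-\mu_+=\rho'-\mu_-\ge0$.
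\end{proof}

Two pairs $(M,u)$ with the same spectrum $\Lambda$ and the same spectral measure $\rho$ are orthogonally equivalent. We can therefore write $\Phi(\Lambda,\rho)$ for $\Phi(M,u)$. The pinching above changes the spectrum. Because the perturbation has bounded rank, the spectrum can be restored cheaply once it contains the grid
\begin{align*}
\Gamma_N=\{-1+2j/N:\ 0\le j\le N\}.
\end{align*}

\begin{corollary}\label{cor:comparison}
In the setting of Proposition~\ref{pro:realization}, let $\Lambda$ be a multiset of $n$ points of $[-1,1]$ containing the disjoint union of $\Sp(H)$, $\supp\rho'$ and $\Gamma_N$, where $N\ge n/2$. Then
\begin{align*}
\Phi(\Lambda,\rho')\le\Phi(\Lambda,\rho)+\frac{16}{\sqrt n}.
\end{align*}
\end{corollary}
\begin{proof}
Choose a diagonal matrix $E$ with $\Sp(H\oplus E)=\Lambda$, and set $\Lambda'=\Sp(H^P\oplus E)$. Lemma~\ref{lem:Phi}(c) gives $\Phi(\Lambda',\rho')\le\Phi(\Lambda,\rho)$.

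The matrix $H-H^P$ has rank at most $4$, so the counting functions of $\Lambda$ and $\Lambda'$ differ by at most $4$. This remains true after one copy of $\supp\rho'$ is removed from both. Let $y_1\le y_2\le\cdots$ and $y_1'\le y'_2\le\cdots$ be the remaining points. We have $y_{i-4}\le y_i'\le y_{i+4}$, where $y_j=\pm1$ for indices out of range. Since the $y_i$ contain $\Gamma_N$, it follows that $|y_i-y_i'|\le8/N\le16/n$.

The matrices $\diag(\supp\rho')\oplus\diag(y)$ and $\diag(\supp\rho')\oplus\diag(y')$ are thus at Frobenius distance at most $16/\sqrt n$. Their spectra are $\Lambda$ and $\Lambda'$, and one unit vector supported on the first block has spectral measure $\rho'$ for both. Lemma~\ref{lem:Phi}(a) gives $\Phi(\Lambda,\rho')\le\Phi(\Lambda',\rho')+16/\sqrt n$.
\end{proof}

\section{Concentration of a function of a convexly concentrated matrix}

\subsection{Construction of the worst matrices}

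\begin{proof}[Proof of Theorem~\ref{the:main}]
The upper bound is Proposition~\ref{pro:upper}. For the lower bound, let $C_0\ge C_1+22$ be a large universal constant and $\tau=\sigma/C_0$. Then $1/\sqrt n\le\tau\le1/22$ and $n\ge C_0^2$.

\medskip\noindent\emph{Step 1: duality.} Let $T=\Gamma_{\lceil\sqrt n\rceil}$, and consider on $\R^T$ the seminorm
\begin{align*}
\kappa(h)=\inf_{g\in\cD}\big(\max_T|h-g|+\tau\|g\|_\cD\big).
\end{align*}
Every point of $[-1,1]$ is within $\tau$ of $T$, so $\|f-g\|_\infty\le\max_T|f-g|+\omega_f(\tau)+\tau\|g\|_\cD$. Therefore
\begin{align}\label{eq:discretization}
K(f,\tau)\le2\kappa(f)+\omega_f(\tau).
\end{align}
The Hahn--Banach theorem provides a signed measure $\mu=\mu_+-\mu_-$ on $T$ such that $\mu(f)=\kappa(f)$ and $|\mu(h)|\le\kappa(h)$ for all $h$. Its total variation is at most $1$, and $|\mu(g)|\le\tau\|g\|_\cD$ for $g\in\cD$. In particular $\mu(1)=0$ and $|\int x\,d\mu|\le\tau$. With $y=1-|t|>0$, the bounds \eqref{eq:gt} give
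\begin{align}\label{eq:mu}
|\mu(g_t)|\le\min\left(\frac1y,\frac{2\tau}{y^2}\right)\le\frac{4\tau}{y(y+2\tau)}.
\end{align}

\medskip\noindent\emph{Step 2: two measures that almost dominate each other.} We introduce the probability measures
\begin{align*}
\rho_\pm=\tfrac1{32}\mu_\pm+c\,\delta_0+\tfrac14(\delta_1+\delta_{-1}),\qquad
\rho'_\pm=\tfrac1{32}\mu_\pm+c\,\delta_0+\tfrac14(\delta_{1-a_\pm}+\delta_{-1+b_\pm}),
\end{align*}
where $c=\frac12-\frac1{32}\mu_+(1)$. We choose $a_\pm,b_\pm\in[2\tau,3\tau]$ with $a_\pm-b_\pm=\pm\frac18\int x\,d\mu$. Then $\rho'_\mp$ has the same mean as $\rho_\pm$.

Since $g_t'(x)$ has the sign of $x$, moving either extreme atom inward decreases the integral of $g_t$. For $0\le t<1$ and $a\in[2\tau,3\tau]$:
\begin{align*}
g_t(1)-g_t(1-a)\ge\frac12\int_{1-2\tau}^1\frac{dx}{(1-tx)^2}\ge\frac{\tau}{y(y+2\tau)}.
\end{align*}
For $t\le0$ the atom at $-1$ gives the same bound. Together with \eqref{eq:mu}, this yields for all $|t|<1$:
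\begin{align*}
\rho_\pm(g_t)-\rho'_\mp(g_t)\ge\left(\frac14-\frac4{32}\right)\frac{\tau}{y(y+2\tau)}>0 .
\end{align*}
Proposition~\ref{pro:realization} therefore applies to both $(\rho_+,\rho'_-)$ and $(\rho_-,\rho'_+)$. It provides two matrices $H_+$ and $H_-$ of size $O(\sqrt n)$.

\medskip\noindent\emph{Step 3: the random matrix.} Let $\Lambda$ be the disjoint union of
\begin{align*}
T,\qquad\{0,1,-1\},\qquad\{1-a_\pm,\,-1+b_\pm\},\qquad\Sp(H_+),\qquad\Sp(H_-),\qquad\Gamma_{\lceil n/2\rceil},
\end{align*}
completed with zeros to reach $n$ points. This is possible for $C_0$ large, since the list has $n/2+O(\sqrt n)$ points. Let $M=\diag(\Lambda)$. We define unit vectors $u_\pm$ whose squared coordinates are the masses of $\frac1{32}\mu_\pm$ on the first group, $c,\frac14,\frac14$ on the second group, and zero elsewhere. The spectral measure of $(M,u_\pm)$ is $\rho_\pm$.

Let us exchange the diagonal entries $1$ and $-1$ of the second group with the entries $1-a_\pm$ and $-1+b_\pm$ of the third. This keeps the spectrum, turns $\rho_\pm$ into $\rho_\pm'$, and moves $M$ by at most $6\tau$ in Frobenius norm. Corollary~\ref{cor:comparison} then gives, for both signs:
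\begin{align*}
\Phi(\Lambda,\rho_\pm)\le\Phi(\Lambda,\rho'_\pm)+6\tau\le\Phi(\Lambda,\rho_\mp)+22\tau .
\end{align*}
The vectors $u_\pm$ are orthogonal to the coordinate vectors of the grid, so Proposition~\ref{pro:mixture} applies. The mixture $X$ of $X_{M,u_+}$ and $X_{M,u_-}$ is $(C_1+22)\tau$-convexly concentrated, hence $\sigma$-convexly concentrated. The entry $f(X)_{11}$ takes the two values $\rho_\pm(f)$, which differ by $\kappa(f)/32$. Thus $\dev(f(X)_{11})\ge\kappa(f)/64$.

\medskip\noindent\emph{Step 4: conclusion.} Choose $x,x'$ with $|x-x'|\le\tau$ and $|f(x)-f(x')|=\omega_f(\tau)$. Let $X'$ be equal to $\diag(x,x',0,\dots,0)$ or $\diag(x',x,0,\dots,0)$ with equal probabilities. By \eqref{eq:coin}, $X'$ is $\sigma$-convexly concentrated and $\dev(f(X')_{11})\ge\omega_f(\tau)/2$. We deduce from \eqref{eq:discretization} that
\begin{align*}
K(f,\sigma)\le C_0K(f,\tau)\le130\,C_0\max\big(\dev(f(X)_{11}),\,\dev(f(X')_{11})\big).
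\end{align*}
Both $X$ and $X'$ have a deterministic spectrum.
\end{proof}

\subsection{Functions preserving the Gaussian rate}

\begin{proof}[Proof of Theorem~\ref{the:char}]
The equivalence of (iii) and (iv) follows from Lemma~\ref{lem:kraus}, the bounds \eqref{eq:gt} and the Jordan decomposition of $\nu$. Proposition~\ref{pro:upper} shows that (iii) implies (ii), which contains (i).

Assume (i), and apply it to the matrices given by Theorem~\ref{the:main} for $\sigma_n=C_0/\sqrt n$ and $n$ large. We obtain $K(f,\sigma_n)=O(\sigma_n)$. So there exist operator convex functions $g_{n,\pm}$ with uniformly bounded Lipschitz constants such that $g_{n,+}-g_{n,-}\to f$ uniformly. We may assume $g_{n,-}(0)=0$. By the Arzel\`a--Ascoli theorem, both sequences converge uniformly along a subsequence. Their limits are Lipschitz and operator convex, which proves (iii).
\end{proof}

\begin{remark}\label{rem:extension}
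By (iv), any $g\in\cD$ extends holomorphically to $\Omega=\mathbb C\setminus\{x\in\R:|x|\ge1\}$, with at most quadratic growth along each non-real ray from the origin. This excludes from $\cD$ the exponential and all polynomials of degree at least three.
\end{remark}

\subsection{Explicit rates and sample covariance matrices}

By Theorem~\ref{the:main}, the rates announced in the introduction are estimates on $K$. They involve no probability, and we prove them in Appendix~\ref{app:K}. Let $E_m(f)$ be the uniform distance on $[-\frac12,\frac12]$ from $f$ to the polynomials of degree at most $m$.

\begin{proposition}\label{pro:jackson}
Let $f$ be continuous on $[-1,1]$, let $0<\sigma\le\frac12$ and $m=\lceil\log_2(1/\sigma)\rceil$. For a universal constant $C$:
\begin{align*}
\tfrac12E_m(f)\le K(f,\sigma)\le C\,\omega_f(1/m).
\end{align*}
In particular $K(|\cdot|,\sigma)\asymp1/\log(1/\sigma)$. Moreover, if $K(f,\sigma)=O(\sigma^a)$ for some $a>0$ as $\sigma\to0$, then $f$ is real analytic on $(-1,1)$.
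\end{proposition}

\begin{proposition}\label{pro:resolvent}
Let $\Im z>0$, $\beta\in\mathbb C\setminus\{0\}$ and $f(x)=\Re\frac{\beta}{z-x}$. For $0<\sigma\le1$, with constants depending only on $z$ and $\beta$:
\begin{align*}
K(f,\sigma)\asymp\sigma^{\theta(z)/\pi},\qquad\text{where }\ \theta(z)=\arg\frac{1+z}{1-z}.
\end{align*}
\end{proposition}

Sample covariance matrices reduce to the symmetric case.

\begin{corollary}
Let $f$ be continuous on $[0,1]$ and $\tilde f(x)=f(x^2)$. If $Y$ is a $\sigma$-convexly concentrated $p\times n$ matrix with $\|Y\|\le1$, then for any unit vectors $u,v$:
\begin{align*}
\dev\big(u^Tf(YY^T)v\big)\le5K(\tilde f,\sigma).
\end{align*}
If $p=n$ and $C_0/\sqrt n\le\sigma\le1$, some such $Y$ satisfies $\dev(f(YY^T)_{11})\ge c_0K(\tilde f,\sigma)$.
\end{corollary}
\begin{proof}
The matrix $X=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ is $\sqrt2\sigma$-convexly concentrated and $\tilde f(X)=f(YY^T)\oplus f(Y^TY)$. This gives the upper bound. For the lower bound, take for $Y$ the symmetric matrix that Theorem~\ref{the:main} associates with $\tilde f$.
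\end{proof}

For instance, with $p=n$, $\sigma=C_0/\sqrt n$ and $\lambda>0$ fixed, the worst rate for the entries of $(\lambda I_n+YY^T)^{-1}$ is $n^{-\arctan(\sqrt\lambda)/\pi}$. This is Proposition~\ref{pro:resolvent} with $z=i\sqrt\lambda$ and $\beta=i/\sqrt\lambda$.

\section{Concentration of a function of several matrices}\label{sec:several}

We fix $k\ge1$ and write $\cB^k=\bigcup_n\cB_n^k$.

\begin{definition}
A \emph{free function} $F$ maps $k$-tuples of symmetric matrices of any size $n$ to $\cS_n$, and satisfies $F(X\oplus Y)=F(X)\oplus F(Y)$ and $F(U^TXU)=U^TF(X)U$ for orthogonal $U$. It is \emph{bounded} if $\|F(X)\|$ is bounded independently of $X$ and $n$. It is \emph{matrix convex} if all the maps $X\mapsto u^TF(X)u$ are convex.
\end{definition}

Symmetrized products of the $X_i$ and of their resolvents are examples of free functions.

\begin{theorem}\label{the:several}
Let $F$ be a free function on $\bigcup_{r<1}r\cB^k$, continuous in each dimension and bounded on each $r\cB^k$, $r<1$. The following are equivalent:
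\begin{itemize}
\item[(i)] for any $r<1$ and any sequence of $O(1/\sqrt n)$-convexly concentrated tuples $X\in r\cB_n^k$, we have $\sup_{\|u\|=\|v\|=1}\dev(u^TF(X)v)=O(1/\sqrt n)$;
\item[(ii)] for any $r<1$, the restriction of $F$ to $r\cB^k$ is a difference of two bounded matrix convex free functions.
\end{itemize}
\end{theorem}

Spectral measures are replaced here by the linear forms $\ell_{X,u}:G\mapsto u^TG(X)u$ on the space of bounded free functions on $\cB^k$. The vector $u$ is not assumed to be normalized. We have
\begin{align*}
\ell_{X,u}+\ell_{Y,v}=\ell_{X\oplus Y,\,u\oplus v}\qquad\text{and}\qquad c\,\ell_{X,u}=\ell_{X,\sqrt c\,u}\quad(c\ge0).
\end{align*}
The differences $\mu=\ell_{X,u}-\ell_{Y,v}$ therefore form a vector space $\mathcal V$. We equip it with the seminorm $\|\mu\|=\inf(\|u\|^2+\|v\|^2)$, the infimum being over such representations.

We write $\ell\preceq\ell'$ when $\ell=\ell_{Z^P,u}$ and $\ell'=\ell_{Z,u}$ for some $Z\in\cB^k$, some $u$ and some projector $P$ with $Pu=u$. The corresponding differences $\ell'-\ell$ form a convex cone $\mathcal C\subset\mathcal V$. We no longer control the rank of the pinching. We compensate for this by using many copies of $Z$.

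\begin{lemma}\label{lem:reservoir}
Let $v,v'$ be unit vectors such that $\ell_{Y,v}=\ell_{Z^P,u}$ and $\ell_{Y,v'}=\ell_{Z,u}$, with $Pu=u$. If $M=Y\oplus Z^{\oplus m}\oplus R$ and $v,v'$ are completed with zeros, then
\begin{align*}
\Phi(M,v)\le\Phi(M,v')+\|Z-Z^P\|_F/\sqrt m .
\end{align*}
\end{lemma}
\begin{proof}
Suppose that $\ell_{A,a}=\ell_{B,b}$. For any word $w$, the map $X\mapsto w(X)+w(X)^T$ is a bounded free function, so $a^Tw(A)a=b^Tw(B)b$. Hence $w(A)a\mapsto w(B)b$ extends to an isometry between the two cyclic subspaces, which intertwines $A$ and $B$. Exchanging these subspaces defines an orthogonal matrix that commutes with $A\oplus B$ and sends $a\oplus0$ to $0\oplus b$.

Let $M^{(j)}$ be obtained from $M$ by replacing the $j$-th copy of $Z$ with $Z^P$, and let $u^{(j)}$ be the vector $u$ placed in that copy. The previous paragraph and Lemma~\ref{lem:Phi}(b),(c) give
\begin{align*}
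\Phi(M^{(j)},v)=\Phi(M^{(j)},u^{(j)})\le\Phi(M,u^{(j)})=\Phi(M,v').
\end{align*}
The average of the $M^{(j)}$ is at distance $\|Z-Z^P\|_F/\sqrt m$ from $M$. We conclude with Lemma~\ref{lem:Phi}(a).
\end{proof}

\begin{lemma}\label{lem:order}
Let $F$ be a bounded continuous free function on $\cB^k$. Assume that $\dev(F(X)_{11})\le L/\sqrt n$ for all $n$ and all $(C_1+8)\sqrt{k/n}$-convexly concentrated $X\in\cB_n^k$. Then $\lambda(F)\le2L\|\lambda+\lambda'\|$ for all $\lambda,\lambda'\in\mathcal C$.
\end{lemma}
\begin{proof}
By homogeneity, it suffices to show that $\lambda(F)\le2L$ when $\|\lambda+\lambda'\|<1$. We write
\begin{align*}
\lambda=\ell_1-\ell_2,\qquad\lambda'=\ell_3-\ell_4,\qquad\lambda+\lambda'=\ell_5-\ell_6,
\end{align*}
where $\ell_j=\ell_{Y_j,u_j}$, $\ell_2\preceq\ell_1$, $\ell_4\preceq\ell_3$ and $\|u_5\|^2+\|u_6\|^2\le1$. Testing on the constant function $I$ gives $\|u_1\|=\|u_2\|$ and $\|u_5\|=\|u_6\|$.

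Let $Y=0\oplus Y_1\oplus\dots\oplus Y_6$, the first block being of size one. Fix $c\in(0,\frac12)$ with $c\sum_{j\le4}\|u_j\|^2\le\frac12$. For $|s|,|s'|<c$ we set
\begin{align*}
w(s,s')=c'\oplus\sqrt{c+s}\,u_1\oplus\sqrt{c-s}\,u_2\oplus\sqrt c\,u_3\oplus\sqrt c\,u_4\oplus\sqrt{\tfrac12+s'}\,u_5\oplus\sqrt{\tfrac12-s'}\,u_6 ,
\end{align*}
where the scalar $c'$, which does not depend on $(s,s')$, makes it a unit vector. With $w=w(0,0)$ and $\ell=\ell_{Y,w}$, we have
\begin{align*}
\ell_{Y,w(s,s')}=\ell+s\lambda+s'(\lambda+\lambda')\qquad\text{and}\qquad\|w(0,s)-w\|\le\sqrt2|s| .
\end{align*}
For $0<s<c$, both $\ell-s\ell_1$ and $\ell+s\lambda-s\ell_4$ are of the form $\ell_{Y,v}$. Adding them to the relations $s\ell_2\preceq s\ell_1$ and $s\ell_4\preceq s\ell_3$ respectively, we obtain
\begin{align}\label{eq:relations}
\ell_{Y,w(-s,0)}\preceq\ell_{Y,w}\qquad\text{and}\qquad\ell_{Y,w(s,0)}\preceq\ell_{Y,w(0,s)} .
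\end{align}

Next we transfer the motion of the vector to the matrix. Let $\dot w=\partial_sw(0,0)$, which is orthogonal to $w$, and let $S=\dot ww^T-w\dot w^T$. Then
\begin{align*}
w(t,0)=e^{tS}w+O(t^2)\qquad\text{and}\qquad e^{-tS}Ye^{tS}=Y+t(YS-SY)+O(t^2).
\end{align*}
For $M=Y\oplus R\in\cB_n^k$, consider the convex function $\psi(t)=\Phi\big((Y+t(YS-SY))\oplus R,\,w\big)$. By Lemma~\ref{lem:Phi}, there exists $b>0$, independent of $n$, $R$ and $\phi$, such that
\begin{align*}
|\Phi(M,w(t,0))-\psi(t)|\le bt^2\qquad\text{for }|t|\le c/2 .
\end{align*}

We now fix $s=\min(c/2,1/b)$, and let $Z,Z'$ be tuples realizing the two relations \eqref{eq:relations}. We take for $R$ the direct sum of $m_n$ copies of $Z$, of $m_n$ copies of $Z'$ and of a nonempty zero block, with $m_n\to\infty$. For $n$ large, the error terms of Lemma~\ref{lem:reservoir} are at most $s$, so that
\begin{align*}
\Phi(M,w(-s,0))&\le\Phi(M,w)+s,\\
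\Phi(M,w(s,0))&\le\Phi(M,w(0,s))+s\le\Phi(M,w)+(3\sqrt{2k}+1)s .
\end{align*}
Hence $\psi(\pm s)\le\psi(0)+7\sqrt k\,s$. By convexity, $|\psi(t)-\psi(0)|\le7\sqrt k|t|$ on $[-s,s]$. For $n$ large we can take $t=1/\sqrt n\le s$, which gives
\begin{align*}
|\Phi(M,w(t,0))-\Phi(M,w)|\le8\sqrt{k/n}.
\end{align*}
By Proposition~\ref{pro:mixture}, the mixture $X$ of these two orbits is $(C_1+8)\sqrt{k/n}$-convexly concentrated. The two values of $F(X)_{11}$ differ by $\lambda(F)/\sqrt n$, and \eqref{eq:coin} gives $|\lambda(F)|\le2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:several}]
Assume (ii) and let $r<r'<1$. If $G$ is matrix convex and bounded by $B$ on $r'\cB^k$, and $\|u\|=1$, then the convex function $X\mapsto u^TG(X)u$ is $\frac{2B}{r'-r}$-Lipschitz on $r\cB_n^k$ for the norm $\max_i\|X_i\|$, hence for the Frobenius norm. We extend it as in Proposition~\ref{pro:upper} and obtain (i) by polarization.

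Assume (i) and fix $r$. After rescaling, $F$ is bounded on $\cB^k$. Applying (i) to a nearly worst tuple in each dimension, we see that the hypothesis of Lemma~\ref{lem:order} holds for some $L$. We conclude with the classical argument that splits a linear form into positive ones, going back to Grosberg and Krein \cite{GK39}. On $\mathcal V$ we set
\begin{align*}
q(\mu)=\inf_{\lambda,\lambda'\in\mathcal C}\big(2L\|\mu+\lambda+\lambda'\|-\lambda(F)\big).
\end{align*}
By Lemma~\ref{lem:order}, $|q(\mu)|\le2L\|\mu\|$, and $q$ is sublinear because $\mathcal C$ is a convex cone. The Hahn--Banach theorem gives a linear form $\chi\le q$. For $\lambda\in\mathcal C$ we have $q(-\lambda)\le\min(0,-\lambda(F))$, and therefore $\chi(\lambda)\ge\max(0,\lambda(F))$.

For each $X$, the map $u\mapsto\chi(\ell_{X,u})$ is a quadratic form, which we write $u^TG(X)u$. The identities $\ell_{X\oplus Y,u\oplus v}=\ell_{X,u}+\ell_{Y,v}$ and $\ell_{U^TXU,u}=\ell_{X,Uu}$ show that $G$ is a free function. It is bounded by $2L$. Moreover $\lambda(G)\ge0$ and $\lambda(G-F)\ge0$ for all $\lambda\in\mathcal C$.

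Finally, let $0\le t\le1$ and let $P$ be the projector onto the vectors $\sqrt t\,u\oplus\sqrt{1-t}\,u$. Pinching $X\oplus Y$ by $P$ shows that
\begin{align*}
t\,\ell_{X,u}+(1-t)\,\ell_{Y,u}-\ell_{tX+(1-t)Y,\,u}\in\mathcal C .
\end{align*}
So $G$ and $G-F$ are matrix convex, and $F$ is their difference.
\end{proof}

\appendix
\section{Proofs of the estimates on the $K$-functional}\label{app:K}

We use three classical results, which can be found in \cite{DL93}.
\begin{itemize}
\item (Jackson) For $d\ge1$, there is a polynomial $p$ of degree at most $d$ with $\|f-p\|_\infty\le C\omega_f(1/d)$.
\item (Bernstein) $E_m(|\cdot|)\ge c/m$.
\item (Bernstein) A function whose errors of best polynomial approximation on an interval decay geometrically is analytic on that interval.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{pro:jackson}]
By Lemma~\ref{lem:kraus}, the Taylor coefficients of order at least two of $g\in\cD$ are bounded by $2\|g\|_\cD$. On $[-r,r]$, $r<1$, its Taylor polynomial of degree $m\ge1$ therefore approximates $f$ within
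\begin{align*}
\|f-g\|_\infty+\frac{2r^{m+1}}{1-r}\|g\|_\cD .
\end{align*}
For $r=\frac12$ this gives the lower bound. For general $r$, it bounds the error of best approximation by $C_rK(f,r^m)$, which gives the analyticity.

For the upper bound, let $\mu$ be a linear form on $C([-1,1])$ dominated by the seminorm $K(\cdot,\sigma)$. The holomorphic function $\varphi(t)=\sum_{j\ge0}\mu(x^{j+2})t^j$ is bounded by $2$ on $\{|t|\le\frac12\}$. On $[-\frac12,\frac12]$ it equals $\mu(g_t)$, so it is bounded there by $8\sigma$. The two constants theorem, applied in each half disc, gives $|\varphi|\le8\sigma^c$ on $\{|t|\le\frac14\}$ for a universal $c\in(0,1)$. By Cauchy's estimates and the Hahn--Banach theorem, $K(x^j,\sigma)\le8\cdot4^j\sigma^c$ for $j\ge2$. This is also true for $j=0,1$.

The coefficients of a polynomial $p$ of degree at most $d$ are bounded by $C^d\|p\|_\infty$. Hence $K(p,\sigma)\le C_2^d\sigma^c\|p\|_\infty$ for $d\ge1$ and a universal $C_2$. We may assume $f(0)=0$, so that $\|f\|_\infty\le d\,\omega_f(1/d)$. Jackson's polynomial then gives
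\begin{align*}
K(f,\sigma)\le C\,\omega_f(1/d)\,\big(1+d\,C_2^d\sigma^c\big).
\end{align*}
We take $d=\lceil c'm\rceil$, with $c'>0$ small enough for the last factor to be bounded, and use $\omega_f(1/d)\le C\omega_f(1/m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:resolvent}]
Set $\alpha=\theta(z)/\pi\in(0,1)$. The constants below depend on $z$ and $\beta$. We extend $f$ as the rational function $\frac12\big(\frac{\beta}{z-\zeta}+\frac{\bar\beta}{\bar z-\zeta}\big)$.

\medskip\noindent\emph{Upper bound.} Let $\xi=\frac1\pi\log\frac1\sigma$. On the domain $\Omega$ of Remark~\ref{rem:extension} we define, with principal branches:
\begin{align*}
\psi(\zeta)=(1-\zeta^2)^{5/4}\left(\frac{1+\zeta}{1-\zeta}\right)^{-i\xi},\qquad
\gamma(\zeta)=\beta\,\frac{1-\psi(\zeta)/\psi(z)}{z-\zeta},\qquad
g(\zeta)=\frac{\gamma(\zeta)+\overline{\gamma(\bar\zeta)}}2 .
\end{align*}
The function $g$ is holomorphic on $\Omega$, real on $(-1,1)$, continuous up to each side of the slits, and $O(|\zeta|^{3/2})$ at infinity. We have $|\psi(\zeta)|=|1-\zeta^2|^{5/4}e^{\xi\theta(\zeta)}$, where $|\theta|<\pi$ on $\Omega$ and $\theta=0$ on $(-1,1)$. Since $f$ is real on $\R$, it follows that
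\begin{align*}
\|f-g\|_\infty\le C\sigma^\alpha,\qquad|g'(0)|\le C,\qquad|\Im g(y+i0)|\le C\sigma^{\alpha-1}\frac{(y^2-1)^{5/4}}{|y|}\quad(|y|>1).
\end{align*}
Cauchy's formula for $(g(\zeta)-g(0)-g'(0)\zeta)/\zeta^2$ reads
\begin{align*}
g(x)=g(0)+g'(0)x+\frac1\pi\int_{|y|>1}\frac{\Im g(y+i0)}{y^3}\,g_{1/y}(x)\,dy .
\end{align*}
By \eqref{eq:gt}, we get
\begin{align*}
\|g\|_\cD\le C+C\sigma^{\alpha-1}\int_1^\infty\frac{(y^2-1)^{5/4}}{y^2(y-1)^2}\,dy\le C\sigma^{\alpha-1}.
\end{align*}
Therefore $K(f,\sigma)\le C\sigma^\alpha$.

\medskip\noindent\emph{Lower bound.} Let $g\in\cD$ be such that $\varepsilon=\|f-g\|_\infty+\sigma\|g\|_\cD\le1$, and set $B=1+\|g\|_\cD\le(\varepsilon+\sigma)/\sigma$. By Lemma~\ref{lem:kraus}:
\begin{align*}
g(\zeta)=a+b\zeta+\zeta\big(\Pi_+(\zeta)-\Pi_-(\zeta)\big),\qquad\Pi_\pm(\zeta)=\int\frac{\zeta\,d\nu_\pm(t)}{1-t\zeta},
\end{align*}
with $\nu_\pm\ge0$ and $|a|+|b|+|\Pi_\pm(z)|\le CB$. On the upper half-plane $\Im\Pi_\pm\ge0$, so that $|\Pi_\pm|^{1/2}\le\sqrt2\,\Re\sqrt{\Pi_\pm/i}$, as in Smirnov's theorem on functions with positive real part.

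The function $h(\zeta)=(f-g)(\zeta)\frac{\zeta-z}{(\zeta+i)^2}$ is holomorphic on the upper half-plane. It satisfies
\begin{align*}
|h(z)|=\frac{|\beta|}{2|z+i|^2}\qquad\text{and}\qquad|h|\le C\big(B+|\Pi_+|+|\Pi_-|\big).
\end{align*}
So $|h|^{1/2}$ has a harmonic majorant whose value at $z$ is at most $C\sqrt B$. After a conformal map to the disc, $h$ belongs to the Hardy space $H^{1/2}$. If $m_z$ is the harmonic measure on $\R$ seen from $z$, the boundary values of $h$ then satisfy \cite[Chapter 2]{Dur70}:
\begin{align*}
\int|h|^{1/2}dm_z\le C\sqrt B\qquad\text{and}\qquad\log|h(z)|\le\int\log|h|\,dm_z .
\end{align*}
The set $\{|y|>1\}$ has measure $\alpha$ for $m_z$, because $\theta/\pi$ is the bounded harmonic extension of its indicator. We apply Jensen's inequality on this set, and use $|h|\le C\varepsilon$ on $(-1,1)$. We obtain
\begin{align*}
c\le\varepsilon^{1-\alpha}B^\alpha\le(\varepsilon+\sigma)\sigma^{-\alpha}.
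\end{align*}
Since $\alpha<1$, this gives $K(f,\sigma)\ge\frac c2\sigma^\alpha$ for small $\sigma$. The other values of $\sigma$ follow by monotonicity.
\end{proof}

\end{document}
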